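\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{dsfont}
\usepackage{enumitem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xS}{x_*}
\newcommand{\yS}{y_*}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\indc}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Law of Iterated Logarithm\\
for Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms in Multi-Agent Reinforcement Learning (MARL) are distributed
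stochastic approximation schemes: each agent averages its estimate with those of
its neighbors and then takes a noisy step. Thoppe and Kumar showed that, on almost
every path along which such a scheme converges, the error is eventually at most a
deterministic multiple of $\sqrt{\alpha_n \ln t_{n+1}},$ where $\alpha_n$ is the
stepsize and $t_n$ is the sum of the first $n$ stepsizes. We give a short,
self-contained proof of this theorem in its full generality. The idea is to
exponentiate a smoothed norm of the rescaled error and divide by a power of $t_n.$
A one-step calculation shows that the result is an almost supermartingale, and its
boundedness is the desired estimate. The only probabilistic limit theorem used is
the convergence of nonnegative supermartingales. We need no martingale law of
iterated logarithm, no division of time into blocks, and no Jordan decomposition.
The same proof also allows the agents to have different scaling matrices.
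\end{abstract}

\section{Introduction}
\label{s:Intro}

How far can a learning algorithm stray from its limit during a single run? And how
much probability theory does it take to find out? For Stochastic Approximation
(SA), the first question is answered by a Law of Iterated Logarithm (LIL). Thoppe
and Kumar \cite{TK} established such a law for the Distributed Stochastic
Approximation (DSA) schemes that arise in Multi-Agent Reinforcement Learning
(MARL). This paper is about the second question.

A DSA scheme has $m$ agents, each holding an estimate in $\Real^d.$ Stacking these
estimates as the rows\footnote{We follow the notation of \cite{TK}. Vectors are
rows, a prime denotes the transpose, $\ones \in \Real^m$ has all entries equal to
$1,$ and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces.} of
$x_n \in \Real^{m \times d},$ we can write the scheme as
\begin{equation}
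\label{e:DSA}
    x_{n+1} = W x_n + \alpha_n [h(x_n) + M_{n+1}], \qquad n \geq 0.
\end{equation}
Here, the gossip matrix $W \in [0,1]^{m \times m}$ specifies how the agents average,
$h : \Real^{m \times d} \to \Real^{m \times d}$ is a measurable driving function,
and $M_{n+1}$ is noise. Given a target $\xS,$ let
\[
    \cE(\xS) := \{x_n \to \xS\}
    \qquad \text{and} \qquad
    t_n := \sum_{k=0}^{n-1} \alpha_k.
\]
The theorem of \cite{TK} bounds
$\limsup\, [\alpha_n \ln t_{n+1}]^{-1/2} \|x_n - \xS\|$ by a deterministic constant,
almost surely (a.s.) on $\cE(\xS).$

\medskip\noindent
\textbf{Related Work}: Earlier results of this kind are either i.) asymptotic or
ii.) finite-time.

Asymptotic LILs for single-agent SA go back to Gaposhkin and Krasulina \cite{GK};
multivariate versions are in \cite{Pelletier, KS, MP}. The works closest to ours are
\cite{TK} and that of Pelletier \cite{Pelletier}, whose method \cite{TK} extends.
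That method first extracts a linearly filtered noise sum from the error. It projects
this sum on generalized eigenvectors and applies a scalar martingale LIL to the
projections. A separate recursion then controls what is left over. To reach slowly
decaying stepsizes, \cite{TK} has to strengthen the martingale LIL in
\cite[Corollary~6.4.25]{Duflo}. To bound the disagreement among the agents, it
introduces a second noise sum and invokes a second LIL,
\cite[Theorem~6.4.24]{Duflo}. Another asymptotic approach applies the
Robbins--Siegmund theorem \cite{RS} to a Lyapunov function of quadratic growth; see
\cite{LXZ} and its references. This can accommodate Markovian noise, but the
resulting rates fall short of the LIL rate.

On the finite-time side, Chen, Maguluri, and Zubeldia \cite{CMZ} build an
exponential supermartingale from the squared error of a contractive scheme with
bounded multiplicative or sub-Gaussian noise. Its exponent is compensated by a
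multiple of $t_n,$ so for $1/n$ type stepsizes the time-uniform bound involves
$\ln n$ rather than $\ln \ln n.$ Pham, Rinaldo, and Sarkar \cite{PRS} do obtain
$\ln \ln n,$ for bounded or sub-Gaussian noise. They prove a maximal inequality on
short intervals and then stitch the intervals together. Neither work covers the
setting of \cite{TK}, where the noise may have only finitely many moments, and even
these are controlled only on $\cE(\xS).$

Several of our ingredients are borrowed. The split of the error into agreement and
disagreement parts is from \cite{TK}. Exponentiating a process with negative drift
is the method of Hajek \cite{Hajek}, and exponential-type functions of the norm of a
vector martingale are used by Pinelis \cite{Pinelis}. Multiplying a mean-reverting
Lyapunov function by decreasing weights, so as to obtain a supermartingale, is
familiar from the work of Lamberton and Pag\`es \cite{LP} on Euler schemes. Our
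rescaling corresponds to the usual choice of the exponential parameter in proofs of
Kolmogorov's LIL, e.g., \cite{Stout}. Our contribution is to combine these into the
one-step argument of Lemma~\ref{lem:Growth}.

\medskip\noindent
\textbf{Key Contributions}: The proof is simplified in three ways.
\begin{enumerate}[leftmargin=*]
    \item \textbf{One-Step Argument}: We obtain the LIL rate from a single inequality,
    $\E[V_{n+1} | \cF_n] \leq V_n + c\alpha_n / t_{n+1}^2.$ This replaces the
    martingale LILs, along with the blocking and the recentering of truncated noise
    on which they rest.

    \item \textbf{Agreement Error}: We apply this inequality to the nonlinear
    iteration itself. Hence, there is no auxiliary noise sum, no remainder process,
    and no eigenvector calculation. One computation covers both types of stepsizes.

    \item \textbf{Disagreement Error}: We bound this by a deterministic contraction
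    argument. The resulting rate is $\cO(\alpha_n),$ which improves upon the
    $\cO(\alpha_n (\ln n)^{1+\delta})$ rate in \cite{TK}.
\end{enumerate}

\noindent
\textbf{Contents}: Section~\ref{s:Main} lists the assumptions and states the theorem.
Section~\ref{s:TD} recalls its use in policy evaluation and is not needed elsewhere.
Section~\ref{s:Proofs} gives the proof, and Section~\ref{s:Discussion} comments on
its scope. Two standard facts are proved in the appendix for completeness.

\section{Assumptions and Main Result}
\label{s:Main}

We work under the four assumptions of \cite{TK}.

\begin{enumerate}[leftmargin=*, label=$\cA_{\arabic*}$., ref=$\cA_{\arabic*}$]
    \item \label{a:Gossip} \textbf{Gossip Matrix}: \emph{The matrix $W$ is row
    stochastic, irreducible, and aperiodic.}
\end{enumerate}

Let $\pi$ be the stationary distribution of $W,$ so that $\pi W = \pi,$
$\pi \ones' = 1,$ and $W^k \to \ones' \pi.$ The matrix $Q := \Id - \ones'\pi$ then
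satisfies
\begin{equation}
\label{e:Q}
    Q^2 = Q, \qquad \pi Q = 0, \qquad Q \ones' = 0, \qquad QW = WQ,
    \qquad W^k Q \to 0.
\end{equation}
The target is $\xS = \ones' \yS,$ where $\yS$ is an asymptotically stable equilibrium
of $\dot y = \pi h(\ones' y).$ In particular, $Q \xS = 0.$

\begin{enumerate}[leftmargin=*, label=$\cA_{\arabic*}$., ref=$\cA_{\arabic*}$, start=2]
    \item \label{a:h} \textbf{Driving Function}: \emph{On some neighborhood of $\xS,$
    \[
        h(x) = -\ones' \pi (x - \xS) A + \ones' \pi f_1(x) + Q(B + f_2(x)).
    \]
    Here, $A \in \Real^{d \times d}$ and $B \in \Real^{m \times d}$ are fixed, with
    $y A y' > 0$ whenever $y \neq 0.$ The functions $f_1$ and $f_2$ are continuous
    and, for some $a > 1,$ we have
    $\|\ones' \pi f_1(x)\| = \cO(\|\ones' \pi (x - \xS)\|^a)$ as $x \to \xS.$}
\end{enumerate}

Write $\lambda_{\min}$ for the smallest real part of an eigenvalue of $A.$ By
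\ref{a:h}, it is positive.

\begin{enumerate}[leftmargin=*, label=$\cA_{\arabic*}$., ref=$\cA_{\arabic*}$, start=3]
    \item \label{a:Step} \textbf{Stepsizes}: \emph{We have $\alpha_n = \alpha(n),$
    where $\alpha$ is a positive decreasing function on $[0, \infty)$ of one of two
    types.}
    \begin{enumerate}[label=(\alph*)]
        \item \emph{Type $1$: $\alpha(n) = \bar\alpha / n$ for $n \geq 1,$ with
        $\bar\alpha > 1/(2 \lambda_{\min}).$}
        \item \emph{Type $\gamma,$ where $0 < \gamma < 1$: $\alpha$ is differentiable
        and $|\dot\alpha|$ is regularly varying with exponent $-1-\gamma.$}
    \end{enumerate}

    \item \label{a:Noise} \textbf{Noise}: \emph{Let $\E_n$ denote conditional
    expectation given $\cF_n := \sigma(x_0, M_1, \ldots, M_n).$ There are constants
    $C_0 \geq 0$ and $b > 2,$ and a deterministic positive semi-definite matrix
    $\Sigma,$ for which}
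    \begin{enumerate}[label=(\alph*)]
        \item \emph{$\E_n M_{n+1} = 0$ a.s.;}
        \item \emph{$\|Q M_{n+1}\| \leq C_0 (1 + \|Q(x_n - \xS)\|)$ a.s.\ on
        $\cE(\xS);$}
        \item \emph{$\E_n [M_{n+1}' \pi' \pi M_{n+1}] \to \Sigma$ a.s.\ on
        $\cE(\xS);$}
        \item \emph{$\sup_n \E_n \|\pi M_{n+1}\|^b < \infty$ a.s.\ on $\cE(\xS).$}
    \end{enumerate}
\end{enumerate}

The result we reprove is \cite[Theorem~2.1]{TK}.

\begin{theorem}[\textbf{Main Result: Law of Iterated Logarithm}]
\label{thm:Main}
Assume \ref{a:Gossip}--\ref{a:Noise}. For stepsizes of Type $\gamma,$ assume also
that $\gamma > 2/b.$ Then, for a deterministic $C < \infty,$
\[
    \limsup_{n \to \infty} \frac{\|x_n - \xS\|}{\sqrt{\alpha_n \ln t_{n+1}}} \leq C
    \quad \text{a.s.\ on } \cE(\xS).
\]
\end{theorem}

\begin{remark}
The rate is $\sqrt{n^{-1} \ln \ln n}$ for Type $1,$ and $\sqrt{n^{-\gamma} \ln n}$
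for $\alpha_n = n^{-\gamma}.$ Our proof gives an explicit $C$ in terms of $m,$ $A,$
$\Sigma,$ and, for Type $1,$ $\bar\alpha.$ We do not claim that it is the smallest
possible.
\end{remark}

\section{Application to Reinforcement Learning}
\label{s:TD}

The motivating example in \cite{TK} is distributed TD(0) with linear function
approximation. We briefly recall why the theorem applies to it.

\medskip\noindent
\textbf{Setup}: The agents follow fixed policies, under which the environment is a
finite, irreducible, aperiodic Markov chain. They communicate through a matrix $W$
satisfying \ref{a:Gossip}. The data are IID triples $(s_n, \tilde s_n, r_n).$ In each
triple, $s_n$ has the stationary law, $\tilde s_n$ is the next state, and
$r_n \in \Real^m$ lists the agents' rewards, which are bounded.

\medskip\noindent
\textbf{Objective and Algorithm}: Consider the value function of the $\pi$-weighted
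reward with discount factor $\beta \in [0,1).$ The agents wish to approximate it by
$s \mapsto \phi(s) y',$ where the feature vectors $\phi(s)$ span $\Real^d.$ Starting
from a deterministic $x_0,$ they run
\[
    x_{n+1} = W x_n + \alpha_n (B_n - x_n A_n), \qquad
    B_n := r_n' \phi(s_n), \quad
    A_n := [\phi(s_n) - \beta \phi(\tilde s_n)]' \phi(s_n),
\]
with stepsizes satisfying \ref{a:Step}.

\medskip\noindent
\textbf{Analysis}: Let $A = \E A_n$ and $B = \E B_n.$ The algorithm is then
\eqref{e:DSA} with $h(x) = B - xA$ and $M_{n+1} = (B_n - B) - x_n (A_n - A).$ Since
$s_n$ and $\tilde s_n$ have the same law, the Cauchy--Schwarz inequality gives
$y A y' \geq (1 - \beta)\, \E (\phi(s_n) y')^2 > 0$ for $y \neq 0.$ Thus, \ref{a:h}
holds with $\yS = \pi B A^{-1},$ $f_1 = 0,$ and $f_2(x) = -xA.$ In \ref{a:Noise},
part (a) follows from independence. Parts (b) and (d), the latter for every $b,$
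follow from the boundedness of $A_n$ and $B_n.$ Part (c) holds because the
conditional covariance is a fixed continuous function of $x_n.$ So
Theorem~\ref{thm:Main} applies for Type $1$ and for every $\gamma \in (0,1).$

\section{Theoretical Analysis: Proof of the Main Result}
\label{s:Proofs}

The hypotheses of Theorem~\ref{thm:Main} are in force throughout. If $\alpha_n$ has a
positive limit, then $\alpha_n \ln t_{n+1} \to \infty$ and there is nothing to prove.
We therefore assume that $\alpha_n \to 0.$ A statement holds \emph{eventually} if it
holds for all $n$ beyond some index. This index, like the terms $\cO(\cdot)$ and
$o(\cdot),$ may depend on the sample path.

Let $z_n := \pi (x_n - \xS) \in \Real^d.$ As in \cite{TK}, we write
$x_n - \xS = \ones' z_n + Q x_n$ and bound the two terms separately.

\begin{lemma}[Agreement Error]
\label{lem:Agree}
There is a deterministic $C_1 < \infty$ such that
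\[
    \limsup_{n \to \infty} \frac{\|z_n\|}{\sqrt{\alpha_n \ln t_{n+1}}} \leq C_1
    \quad \text{a.s.\ on } \cE(\xS).
\]
\end{lemma}

\begin{lemma}[Disagreement Error]
\label{lem:Disagree}
We have $\|Q x_n\| = \cO(\alpha_n)$ a.s.\ on $\cE(\xS).$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
We have $\|x_n - \xS\| \leq \sqrt{m}\, \|z_n\| + \|Q x_n\|$ and
$\alpha_n = o(\sqrt{\alpha_n \ln t_{n+1}}).$ The two lemmas thus give the claim with
$C = \sqrt{m}\, C_1.$
\end{proof}

The two types of stepsizes can be treated together. For Type $1,$ put $\gamma := 1$
and $\zeta := 1/(2\bar\alpha).$ For Type $\gamma,$ put $\zeta := 0.$ In both cases,
$\gamma > 2/b,$ $\zeta < \lambda_{\min},$ and
\begin{equation}
\label{e:Step}
    \alpha_n = n^{-\gamma + o(1)}, \qquad t_n \to \infty, \qquad
    \frac{\alpha_{n-1}}{\alpha_n} = 1 + (2\zeta + o(1))\, \alpha_n.
\end{equation}
These relations are immediate for Type $1$ and standard for Type $\gamma;$ see
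Appendix~\ref{app:Step}.

\subsection{Bound on agreement error $\|z_n\|$}

Our one probabilistic tool is the following case of the Robbins--Siegmund theorem
\cite{RS}. Appendix~\ref{app:RS} derives it from supermartingale convergence in a few
lines. No integrability is assumed, and conditional expectations of nonnegative
variables may equal $+\infty.$

\begin{lemma}
\label{lem:RS}
An adapted sequence $(V_n)$ with values in $[0, \infty)$ is a.s.\ bounded on the event
$\{\sum_n (\E_n V_{n+1} - V_n)^+ < \infty\}.$
\end{lemma}

The next lemma is the core of the argument.

\begin{lemma}[Logarithmic Growth]
\label{lem:Growth}
Let $\langle \cdot, \cdot \rangle$ be an inner product on $\Real^d$ with norm
$|\cdot|,$ and let $c, \kappa > 0$ be constants. Let $(u_n),$ $(v_n),$ $(w_n)$ be
adapted sequences in $\Real^d$ with $w_{n+1} = u_n + v_{n+1}$ and $\E_n v_{n+1} = 0.$
Suppose that, a.s.\ on some event $\cE,$ we eventually have
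\begin{enumerate}[label=\textnormal{(\roman*)}]
    \item $|u_n| \leq (1 - c\alpha_n) |w_n| + \alpha_n,$
    \item $\E_n |v_{n+1}|^2 \leq \kappa\, \alpha_n \ln t_{n+1},$ and
    \item $|v_n| \leq 1.$
\end{enumerate}
Then, $\limsup |w_n| / \ln t_n \leq 3 + 2\kappa/c$ a.s.\ on $\cE.$
\end{lemma}

We first show that the rescaled agreement error meets these conditions.

\begin{proof}[Proof of Lemma~\ref{lem:Agree}]
Fix $\lambda \in (\zeta, \lambda_{\min})$ and $c \in (0, \lambda - \zeta).$ We use the
usual Lyapunov norm. The eigenvalues of $G := A - \lambda \Id$ have positive real
parts, so $P := \int_0^\infty e^{-sG} e^{-sG'}\, \mathrm{d}s$ is positive definite and
$GP + PG' = \Id.$ For the inner product $\langle u, v \rangle := u P v',$ this gives
$\langle zA, z \rangle \geq \lambda |z|^2.$ Hence, uniformly in $z,$
\begin{equation}
\label{e:Contract}
    |z - \alpha_n z A|^2 \leq \big(1 - 2\lambda \alpha_n + \cO(\alpha_n^2)\big) |z|^2.
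\end{equation}

For all $n$ with $t_n > 1,$ define $\theta_n := \sqrt{(\ln t_n)/\alpha_{n-1}}$ and
\[
    w_n := \theta_n z_n, \qquad
    u_n := \theta_{n+1} [z_n + \alpha_n \pi h(x_n)], \qquad
    v_{n+1} := \sqrt{\alpha_n \ln t_{n+1}}\; \pi M_{n+1}.
\]
Multiplying \eqref{e:DSA} by $\pi$ gives
$z_{n+1} = z_n + \alpha_n \pi h(x_n) + \alpha_n \pi M_{n+1},$ that is,
$w_{n+1} = u_n + v_{n+1}.$ Also, $\E_n v_{n+1} = 0$ by \ref{a:Noise}(a). We now check
that (i)--(iii) eventually hold, a.s.\ on $\cE(\xS).$

(i) Since $0 \leq \ln t_{n+1} - \ln t_n \leq \alpha_n / t_n = o(\alpha_n),$
\eqref{e:Step} gives $\theta_{n+1}/\theta_n = 1 + (\zeta + o(1)) \alpha_n.$ By
\ref{a:h} and \eqref{e:Q}, $\pi h(x_n) = -z_n A + o(|z_n|).$ Using
\eqref{e:Contract}, we get
\[
    |u_n| \leq \big(1 + (\zeta + o(1)) \alpha_n\big)
               \big(1 - (\lambda + o(1)) \alpha_n\big) |w_n|,
\]
which is eventually at most $(1 - c\alpha_n) |w_n|.$

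(ii) By \ref{a:Noise}(c), $\E_n |\pi M_{n+1}|^2 \to \trace(P\Sigma).$ So we may take
$\kappa := 1 + \trace(P\Sigma).$

(iii) By \ref{a:Noise}(d), \eqref{e:Step}, and $t_n = \cO(n),$ we have
$\E_n |v_{n+1}|^b \leq n^{-\gamma b/2 + o(1)}.$ This is summable because
$\gamma > 2/b.$ Lemma~\ref{lem:RS}, applied to the partial sums of $\sum_n |v_n|^b,$
shows that this series converges too. Thus, $v_n \to 0.$

Lemma~\ref{lem:Growth} now yields, a.s.\ on $\cE(\xS),$
\[
    \limsup_{n \to \infty} \frac{|z_n|}{\sqrt{\alpha_{n-1} \ln t_n}}
    = \limsup_{n \to \infty} \frac{|w_n|}{\ln t_n} \leq 3 + \frac{2\kappa}{c}.
\]
As $\alpha_{n-1} \ln t_n \sim \alpha_n \ln t_{n+1},$ the claim holds with
$C_1 = \|P^{-1}\|^{1/2} (3 + 2\kappa/c).$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Growth}]
Let $F(w) := \sqrt{1 + |w|^2},$ which is an increasing, convex, and $1$-Lipschitz
function of $|w|.$ Put $K := 1 + 2\kappa/c.$ We will show that
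\[
    V_n := t_n^{-K-2}\, e^{F(w_n)}\, \indc\{|v_n| \leq 1\}
\]
is bounded, a.s.\ on $\cE.$

For $u, v \in \Real^d,$ the difference $D := F(u+v) - F(u)$ satisfies $|D| \leq |v|$
and
\[
    2 F(u) D \leq F(u+v)^2 - F(u)^2 = 2 \langle u, v \rangle + |v|^2.
\]
Since $F(u) \geq 1,$ and $e^D \leq 1 + D + D^2$ for $|D| \leq 1,$ it follows that
\begin{equation}
\label{e:Pointwise}
    e^{F(u+v)}\, \indc\{|v| \leq 1\}
    \leq e^{F(u)} \left[ 1 + \frac{\langle u, v \rangle}{F(u)} + 2|v|^2 \right].
\end{equation}
This is valid for $|v| > 1$ as well, because the bracket is at least
$1 - |v| + 2|v|^2 > 0.$ Substitute $(u, v) = (u_n, v_{n+1})$ and apply $\E_n.$ The
linear term vanishes, and $1 + x \leq e^x$ gives, a.s.\ on the whole sample space,
\begin{equation}
\label{e:OneStep}
    \E_n V_{n+1} \leq t_{n+1}^{-K-2} \exp\big( F(u_n) + 2\, \E_n |v_{n+1}|^2 \big).
\end{equation}

Now fix a path on which \eqref{e:OneStep} and (i)--(iii) eventually hold, and let $n$
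be large; in particular, $c\alpha_n \leq 1.$ By (i) and the properties of $F,$
\[
    F(u_n) \leq F\big((1 - c\alpha_n) w_n\big) + \alpha_n
           \leq (1 - c\alpha_n) F(w_n) + (c + 1)\alpha_n.
\]
By (ii), and since $c + 1 \leq c \ln t_{n+1}$ for large $n,$ the exponent in
\eqref{e:OneStep} is therefore at most
\[
    (1 - c\alpha_n)\, F(w_n) + c\alpha_n\, K \ln t_{n+1}.
\]
This is a convex combination, so the convexity of the exponential gives
\begin{equation}
\label{e:Drift}
    \E_n V_{n+1}
    \leq \frac{(1 - c\alpha_n)\, e^{F(w_n)} + c\alpha_n\, t_{n+1}^K}{t_{n+1}^{K+2}}
    \leq V_n + \frac{c\, \alpha_n}{t_{n+1}^2}.
\end{equation}
The last step uses $t_{n+1} \geq t_n$ and (iii), by which the indicator in $V_n$
equals $1.$

The terms $\alpha_n / t_{n+1}^2 \leq 1/t_n - 1/t_{n+1}$ are summable. Hence, by
Lemma~\ref{lem:RS}, $(V_n)$ is bounded a.s.\ on $\cE.$ Using (iii) once more and
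taking logarithms, we get $|w_n| \leq F(w_n) \leq (K + 2) \ln t_n + \cO(1).$
\end{proof}

\begin{remark}
We never condition on $\cE(\xS),$ which depends on the whole future. The conditional
expectation is taken in \eqref{e:OneStep}, on the whole space, and \eqref{e:Drift}
merely compares numbers along a path. So the index hidden in the word ``eventually''
need not be a stopping time. Note also that the indicator appears only on the left
side of \eqref{e:Pointwise}. The noise on the right side still has mean zero, which is
why no recentering is needed.
\end{remark}

\subsection{Bound on disagreement error $\|Qx_n\|$}

This part needs no probability.

\begin{proof}[Proof of Lemma~\ref{lem:Disagree}]
On almost every path in $\cE(\xS),$ the sequences $Q h(x_n)$ and $Q M_{n+1}$ are
bounded, by \ref{a:h} and \ref{a:Noise}(b), respectively. So \eqref{e:DSA} and
\eqref{e:Q} give $Q x_{n+1} = W Q x_n + \cO(\alpha_n).$ Fix $k$ with
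$\|W^k Q\| \leq 1/2.$ Iterating $k$ times and using $Q^2 = Q,$ we get
\[
    \|Q x_{n+k}\| \leq \tfrac{1}{2} \|Q x_n\| + \cO(\alpha_n).
\]
By \eqref{e:Step}, $\alpha_n / \alpha_{n+k} \to 1.$ Hence,
$q_n := \|Q x_n\| / \alpha_n$ eventually satisfies
$q_{n+k} \leq \frac{3}{4} q_n + \cO(1),$ and so it is bounded.
\end{proof}

This completes the proof of Theorem~\ref{thm:Main}.

\begin{remark}
\label{r:Hetero}
The theorem remains true if \ref{a:h} is weakened to the following: $h$ is bounded
near $\xS$ and
\[
    \pi h(x) = -\pi (x - \xS) A + o(\|\pi (x - \xS)\|) + \cO(\|Qx\|)
    \qquad \text{as } x \to \xS,
\]
for some $A$ with $\lambda_{\min} > 0.$ Indeed, the proof of Lemma~\ref{lem:Disagree}
is unaffected. By that lemma, the new term changes $u_n$ by
$\cO(\theta_{n+1} \alpha_n^2) = o(\alpha_n),$ which condition \textnormal{(i)}
permits. This covers $h_i(x) = B(i) - x(i) A^{(i)},$ where $h_i(x),$ $B(i),$ and
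$x(i)$ denote $i$-th rows and each agent has its own scaling matrix $A^{(i)}.$ It
suffices that $A := \sum_i \pi_i A^{(i)}$ has $\lambda_{\min} > 0,$ and then
$\yS = \pi B A^{-1}.$ Agent-dependent scaling matrices are raised as a question in
\cite[Section~5]{TK}.
\end{remark}

\section{Discussion}
\label{s:Discussion}

We have derived the LIL of Thoppe and Kumar from the single inequality
\eqref{e:Drift}. The proof shows what each hypothesis is for. The condition
$\bar\alpha > 1/(2\lambda_{\min})$ ensures that the error still contracts after it is
rescaled. The condition $\gamma > 2/b$ makes the rescaled noise tend to zero. Finally,
the factor $\ln t_n$ appears because the contraction keeps $e^{F(w_n)}$ below a power
of $t_n.$

Like the theorem itself, our argument gives only an upper bound. It does not identify
the set of limit points, as \cite{MP} does for a single agent. It would be of interest
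to know whether a one-step argument can also give the sharp constant, or handle
Markovian noise through a Poisson equation correction such as the one in \cite{LXZ}.

\appendix
\section{Appendix - Proofs of Two Standard Facts}

\subsection{Stepsize Estimates: Proof of \eqref{e:Step}}
\label{app:Step}

For Type $1,$ we have $t_n \sim \bar\alpha \ln n$ and
$\alpha_{n-1}/\alpha_n = 1 + 1/(n-1),$ where $1/(n-1) \sim 2\zeta \alpha_n.$

For Type $\gamma,$ we use Karamata's theorem \cite[Proposition~1.5.10]{BGT}: if $g$ is
regularly varying with exponent $-1-\gamma < -1,$ then
$\int_x^\infty g \sim x g(x)/\gamma$ as $x \to \infty.$ Since $\alpha$ is
differentiable and decreases to $0,$ we have $\alpha(x) = \int_x^\infty |\dot\alpha|.$
Therefore,
\[
    \frac{\mathrm{d}}{\mathrm{d}x} \ln \alpha(x) = -\frac{\gamma + o(1)}{x}.
\]
Integrating up to $n$ gives $\alpha_n = n^{-\gamma + o(1)}.$ As $\gamma < 1,$ this
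implies $t_n \to \infty$ and $1/n = o(\alpha_n).$ Integrating over $[n-1, n]$ then
gives $\alpha_{n-1}/\alpha_n = 1 + \cO(1/n) = 1 + o(\alpha_n).$ \qed

\subsection{Almost Supermartingales: Proof of Lemma~\ref{lem:RS}}
\label{app:RS}

Shift the index so that the sequence starts at $n = 0.$ Let
$S_n := V_0 + \sum_{k < n} (\E_k V_{k+1} - V_k)^+.$ This sequence is nondecreasing, and
$S_{n+1}$ is $\cF_n$-measurable. For an integer $L \geq 1,$ let $X_n := V_n + L - S_n$
if $S_n \leq L,$ and $X_n := 0$ otherwise. Then, $X_n \geq 0,$ $X_0 \leq L,$ and
$\E_n X_{n+1} \leq X_n.$ To see the last inequality, note that its left side is $0$ on
$\{S_{n+1} > L\},$ while on $\{S_{n+1} \leq L\}$ it equals
\[
    \E_n V_{n+1} + L - S_{n+1} \leq V_n + L - S_n = X_n.
\]
Thus, $(X_n)$ is a nonnegative supermartingale, so it converges a.s.\ to a finite
limit. On $\{\sup_n S_n \leq L\},$ we have $V_n \leq X_n$ for all $n,$ and hence
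$(V_n)$ is a.s.\ bounded there. The union of these events over $L$ is the event in the
lemma. \qed

\end{document}
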